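# A resonance criterion for the participation entropy of disorder-dominated Rosenzweig–Porter matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting resonances is the standard way to estimate how many sites an eigenstate occupies. We turn this estimate into a theorem for Rosenzweig–Porter matrices with box disorder and an arbitrary symmetric hopping law, under one explicit condition: the hopping must be too weak to broaden the band. From the bare hopping law we build a resonance number $\lambda(L)$, which includes chains of resonances. The bulk participation entropy is at most $\ln N-L$ if $\lambda(L)$ is below one by a fixed margin, and at least $\ln N-L$ if it is above one by such a margin. Both bounds hold up to $O(\ln\ln N)$. The lower one also has a relative error that vanishes for weak hopping. As an application, we obtain the support set dimension of the log-normal model with $p\le1$ in its fractal and localized phases. At its tricritical point, with on-site energies in $[-w,w]$, we prove that the entropy is $\ln N-(\pi^{5/4}\sqrt w+o(1))(\ln N)^{1/4}$. The critical states thus have dimension one but occupy a vanishing fraction of the sites.

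## 1 Introduction

Two sites of a disordered system hybridize when their hopping exceeds their energy mismatch. Since Anderson's work [1], localization has been studied by asking whether such resonances are rare. The volume $\Omega=e^S$ of a delocalized eigenstate, where $S$ is its participation entropy, is harder to obtain in this way, because each resonance changes the conditions for the next.

Kutlin and Vanoni [2] asked how the number of resonances determines $\Omega$ at finite size. They proposed a self-consistent criterion and tested it on several Rosenzweig–Porter (RP) ensembles. It relies on an ansatz for the wave function. It also needs the law of the dressed hopping, which outside the Gaussian case they obtain by numerical diagonalization. A later approach follows resonances along the Jacobi algorithm by approximate flow equations [3].

The difficulty is clearest for the log-normal RP model, introduced as a proxy for the Anderson model on random regular graphs [4,5]. Two different formulas have been proposed for its fractal dimension [5,6]. At its tricritical point the number of direct resonances is of order one, so power counting decides nothing. The authors of [2] sketched both an ergodic and a localized scenario for this point, and favored the first.

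The rigorous results on RP eigenvectors that we know of concern Gaussian or Wigner-type hopping [7–10]. For heavy tails there is a theory of Lévy matrices without a dominant diagonal [11–13]. On infinite trees there is a delocalization criterion [14], whose large-connectivity threshold is known [15]. These works do not give the eigenstate volume for a general hopping law.

The main result of this paper, Theorem 1, does so for symmetric laws that do not broaden the band. Its only input is the bare hopping law, its threshold is one, and its errors are uniform over the admissible laws. This is accurate enough to settle both questions about the log-normal model.

Section 2 defines the model and motivates the criterion, and Sec. 3 states it. Sections 4 and 5 apply it to the log-normal model and to other ensembles. Section 6 contains the proof, with one estimate deferred to App. A. We conclude in Sec. 7.

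## 2 Background and motivation

### 2.1 The model and its observables

Let $H_N$ be a real symmetric $N\times N$ matrix with independent entries up to symmetry. The diagonal entries are uniform on $[-w,w]$. The off-diagonal entries are copies of a random variable $v$, not identically zero, such that $v$ and $-v$ have the same law. This law and $w$ may depend on $N$. Throughout, $\ell=\ln N$.

We measure the broadening of the band by

$$
\theta=N\,\mathbb E\,\vartheta(|v|/w),\qquad 
\vartheta(u)=\begin{cases}u^2\ln(e/u),&u\le1,\\ u^{2/3},&u\ge1.\end{cases}\tag{1}
$$

Small $\theta$ is what we mean by *disorder-dominated*. For the Gaussian model, with variance $N^{-\gamma}$ and fixed $w$, we have $\theta\to0$ exactly when $\gamma>1$.

Fix a compact interval $I\subset(-1,1)$ of positive length. The spectrum is almost surely simple; let $(E_k,\psi_k)$ be the normalized eigenpairs. The mean weight carried by components whose intensity lies in a set $A$ is

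$$
\mathcal P(A)=\frac{\mathbb E\sum_{k:E_k\in wI}\sum_i\psi_k(i)^2\,\mathbf 1\{\psi_k(i)^2\in A\}}{\mathbb E\,\#\{k:E_k\in wI\}} .
$$

The mean participation entropy is $S=-\int\ln y\,\mathcal P(dy)$, and the support set dimension is $D(N)=S/\ell$.

### 2.2 Direct, indirect and chained resonances

The definitions in this subsection are exact. The accompanying interpretation is not used in the proofs.

A hopping $|v|=we^{-x}$ produces a direct resonance with probability about $e^{-x}$. We therefore define a measure on $[0,\infty)$ by

$$
m(A)=N\,\mathbb E\Big[\frac{|v|}{w}\,;\ \ln\frac w{|v|}\in A\Big].\tag{2}
$$

Suppose that levels have width $we^{-L}$, so that an eigenstate covers $\Omega=Ne^{-L}$ sites. Hoppings smaller than this width act at second order, like the indirect resonances of [2], and are discounted by $e^{L-x}$. The two kinds together give

$$
\Lambda(L)=\int\min(1,e^{L-x})\,m(dx).\tag{3}
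$$

This count misses the fact that a rare broad level can pass its width along a chain. A site with width $\Gamma=we^{-b}$ and detuning $\omega$ gives a neighbor the width $v^2\Gamma/\omega^2=we^{-a}$. It also shifts that neighbor by $v^2/\omega$. The step is useful when $\max(\Gamma,v^2/w)\le|\omega|\le w$, that is, when $a$, $b$ and $2x$ satisfy the triangle inequalities. This leads to the symmetric kernel

$$
\mathcal K(a,b)=\frac12\,m\Big(\Big[\frac{|a-b|}2,\frac{a+b}2\Big]\Big).\tag{4}
$$

We write $\mathcal K_L$ for the corresponding operator on $L^2[0,L]$.

The mechanism is the linearized recursion of Abou-Chacra, Anderson and Thouless [16]. In the physics of the Bethe lattice, the scale at which that recursion saturates is known to set the correlation volume [17,18]. Our task is to justify this picture for a general hopping law, in a finite matrix with loops, almost down to the level spacing.

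## 3 Self-consistent resonance criterion

Define the nondecreasing function

$$
\lambda(L)=\Lambda(L)+\|\mathcal K_L\|.\tag{5}
$$

The criterion is $\lambda(L)=1$, with $\Omega=Ne^{-L}$, in the following precise sense.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $I$. There are $\theta_0,C,N_0>0$, depending only on $\delta$ and $I$, with the following property. Let $N\ge N_0$, and take any $w$ and any symmetric hopping law with $\theta\le\theta_0$. Let $0\le L\le\ell$ and $\Omega=Ne^{-L}$.*

*(a) If $\lambda(L)\le1-\delta$, then*

$$
\mathcal P\big(\psi^2<\ell^{-22}/\Omega\big)\le C/\ell,\qquad S\le\ln\Omega+C\ln\ell .
$$

*(b) If $\lambda(L)\ge1+\delta$, then*

$$
\mathcal P\big(\psi^2>\ell^{22}/\Omega\big)\le C\big(e^{-\xi/4}+1/\ell\big),\qquad S\ge(1-Ce^{-\xi/4})\ln\Omega-C\ln\ell .
$$

*Here $\xi\ge0$ is any number with $\int_{[0,\xi]}(1+2x)\,m(dx)\le\frac12$.*

By (1) and (2), $\int(1+x)e^{-x}m(dx)\le\theta$. Hence $\xi=\ln(1/4\theta)$ is always admissible, and the relative error in (b) is $O(\theta^{1/4})$. If $\xi=4\ln\ell$ is admissible, that error is absorbed into $C\ln\ell$. In general some such error is necessary, since a sparse matrix can have a positive fraction of isolated sites.

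We will use three elementary bounds, the second for $0<s\le L$:

$$
m([0,x])\le e^x\theta,\qquad 
\|\mathcal K_L\|\ge\frac s2\,m\Big(\Big[\frac s2,L-s\Big]\Big),\qquad 
\|\mathcal K_L\|\le\int_{[0,L]}2x\,m(dx).\tag{6}
$$

The first follows from the preceding integral bound. For the second, test on the indicator of $[L-s,L]$. The third is Schur's test. In particular, $\Lambda\le\lambda\le(1+2L)\Lambda$.

## 4 Analytical study of the log-normal Rosenzweig–Porter model

In this section $w$ is fixed and $v$ has a random sign. The variable $\ln|v|$ is normal, with mean $-\gamma\ell/2$ and variance $p\gamma\ell/2$. For $0<p\le1$, the transition lines predicted in [4,5] are

$$
\gamma_{AT}=\frac4{2-p},\qquad \gamma_{ET}=\begin{cases}1/(1-p),&p\le1/2,\\4p,&p\ge1/2.\end{cases}
$$

They meet at the tricritical point $p=1$, $\gamma=4$.

### 4.1 The fractal and localized phases

**Corollary 2.** *For fixed $0<p\le1$ and $\gamma>\gamma_{ET}$,*

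$$
\lim_{N\to\infty}D(N)=\begin{cases}2-(1-p)\gamma,&\gamma\le2,\\[2pt] \frac14\big(\sqrt{p\gamma}+\sqrt{4-(2-p)\gamma}\big)^2,&2\le\gamma\le\gamma_{AT},\\[2pt] 0,&\gamma>\gamma_{AT}.\end{cases}
$$

*Proof.* The density of $m$ at $x=\alpha\ell$ is $N^{e_0(\alpha)+o(1)}$, where

$$e_0(\alpha)=1-\alpha-\frac{(\alpha-\gamma/2)^2}{p\gamma}.$$

Its maximum is $1-\gamma/\gamma_{AT}$, attained at $\alpha_1=\gamma(1-p)/2\ge0$. Laplace's method gives $\theta=N^{1-\gamma/\gamma_{ET}+o(1)}\to0$. With (6), it also gives $\lambda(c\ell)=N^{e_1(c)+o(1)}$, where

$$e_1(c)=\max_{\alpha\ge0}\big[e_0(\alpha)-(\alpha-c)_+\big].$$

Put $\alpha_2=\gamma(1-2p)/2$. Then $e_1(c)=c+1-(1-p)\gamma$ for $c\le\alpha_2$, and $e_1(c)=e_0(c)$ for $\alpha_2\le c\le\alpha_1$. Beyond $\alpha_1$ it is constant.

If $\gamma>\gamma_{AT}$, then $e_1<0$ everywhere, and Theorem 1(a) applies with $L=\ell$. If $\gamma<\gamma_{AT}$, then $e_1$ changes sign at a unique $c<\alpha_1<1$, and $D\to1-c$. This root lies in the first range exactly when $\gamma\le2$. Solving for it gives the stated formulas.

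If $\gamma=\gamma_{AT}$, then $p<1$, and $e_1(c)<0$ for $c<\alpha_1$. The measure $m$ has mass $1/w+o(1)$ within $o(\ell)$ of $\alpha_1\ell$. The second bound in (6), with $s$ a small multiple of $\ell$, gives $\lambda(c\ell)\to\infty$ for $c>\alpha_1$. Hence $D\to1-\alpha_1=p/(2-p)$, as stated. ∎

For $p<1$, the dimension therefore jumps from $p/(2-p)$ to zero, and the critical line belongs to the fractal phase. The middle formula solves the heuristic self-consistency equation of Kutlin and Khaymovich [6]. It differs from the value $2-\gamma/\gamma_{ET}$ proposed in [5].

### 4.2 The tricritical point

**Corollary 3.** *Let $p=1$ and $\gamma=4+\beta\ln\ell/\ell$. Uniformly for $\beta$ in compact subsets of $(-2,2)$,*

$$
S=\ln N-\big(\pi^{5/4}\sqrt w+o(1)\big)(\ln N)^{(2+\beta)/8}.\tag{7}
$$

*For fixed $\beta>2$, $S=O(\ln\ln N)$.*

*Proof.* Here

$$
m(dx)=\frac{\ell^{-\beta/4}}{w\sqrt{\pi\gamma\ell}}\,e^{-(x-\ln w)^2/(\gamma\ell)}\,dx .
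$$

Put $m_0=\ell^{-(2+\beta)/4}/(2w\sqrt\pi)$. Then $\theta=O(m_0)\to0$, the value $\xi=4\ln\ell$ is admissible, and $\Lambda(L)=O((1+L)m_0)$.

For $L=o(\sqrt\ell)$, the kernel is $(1+o(1))\frac{m_0}2\min(a,b)$, uniformly on $[0,L]^2$. The kernel $\min(a,b)$ has top eigenfunction $\sin(\pi a/2L)$, with eigenvalue $4L^2/\pi^2$. Thus

$$\|\mathcal K_L\|=(1+o(1))(L/L_*)^2,\qquad L_*=\frac{\pi}{\sqrt{2m_0}}=\pi^{5/4}\sqrt w\,\ell^{(2+\beta)/8}.$$

For $|\beta|<2$ we have $\ln\ell\ll L_*\ll\sqrt\ell$ and $\Lambda(2L_*)\to0$. Apply Theorem 1 at $L=(1\pm\delta)L_*$, then let $\delta\to0$.

For $\beta>2$, we have $\lambda(\ell)\le\int(1+2x)\,m(dx)=O(\ell^{1/2-\beta/4})\to0$, and part (a) applies. ∎

At the tricritical point, $D(N)\to1$ for every $w$. This is the limit favored in [2]. It holds even for large $w$, when the mean number of direct resonances, about $1/2w$, is small. By Theorem 1(a), however, almost all the weight sits on $o(N)$ sites. The states are therefore not weakly ergodic in the sense of occupying a positive fraction of the system.

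For fixed $\gamma$ slightly above $4$, Eq. (7) shows that $D(N)$ is close to one at $\ln N\approx1/(\gamma-4)$, while Corollary 2 shows that it tends to zero. A finite-size window of width $\ln\ln N/\ln N$ near this point was found heuristically in [19].

## 5 Other Rosenzweig–Porter models

**Gaussian and Lévy hopping.** Take fixed $w$. For Gaussian hopping with variance $N^{-\gamma}$ and $1<\gamma<2$, we have $\Lambda(L)\asymp N^{1-\gamma}e^L$ in the relevant range. Hence $S=(2-\gamma)\ell+O(\ln\ell)$, in agreement with [20,7].

Now let $v=N^{-\gamma/\alpha}X$, where $X$ is symmetric with $\mathbb P(|X|>t)\asymp t^{-\alpha}$ for $t\ge1$, and $1<\gamma<\alpha<2$. Then $\theta=O(N^{1-\gamma})$, and $\Lambda(L)\asymp N^{1-\gamma}e^{(\alpha-1)L}$ for $L\le\gamma\ell/\alpha$. Hence $S=\frac{\alpha-\gamma}{\alpha-1}\ell+O(\ln\ell)$, which gives the dimension predicted in [21].

**Signed Bernoulli hopping.** Let $v=\pm1$ with probability $K/2N$ each, and $v=0$ otherwise. This is the Bernoulli model of [2] with random signs. Here $m=(K/w)\delta_{\ln w}$. Testing on long intervals shows that $\|\mathcal K_L\|$ increases to $2K\ln w/w$.

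Set $w=yK\ln K$ with $y>0$ fixed, and take $K$ large and independent of $N$. For $y>2$ we obtain $S=O(\ln\ell)$. For $y<2$, part (b) applies with $L$ independent of $N$, so $\liminf D(N)\ge1-o_K(1)$. The threshold coincides with the large-connectivity one on the tree [16,15].

## 6 Microscopic proof of the criterion

By scaling, take $w=1$. Put $\kappa=\frac1{10}\operatorname{dist}(I,\{\pm1\})$. Constants $c,C$ depend only on $\delta$ and $I$. We take $N$ large and $\theta$ small in terms of these constants.

As in [2], we enlarge the matrix one site at a time. We use the matrices $H_n$, $N/2\le n\le2N$, all with the entry laws of $H_N$. For $\lambda<1$, adding a site contracts the tail of the width distribution. For $\lambda>1$, it amplifies a bounded observable unless the states are already delocalized.

### 6.1 Size-increment equations

Let $z=E+i\eta$, with $E\in I$ and $\ell^9/N\le\eta\le1$, and put $G=(H_n-z)^{-1}$. Add a site with energy $\varepsilon$ and hopping vector $\mathbf v=(v_j)$. Its diagonal resolvent entry is

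$$
g=\frac1{\omega-i\Gamma},\qquad \Sigma=\mathbf v^TG\mathbf v,\quad \Gamma=\eta+\operatorname{Im}\Sigma,\quad \omega=\varepsilon-E-\operatorname{Re}\Sigma .
$$

Write $r=1/|g|$, so that $\operatorname{Im}g=\Gamma/r^2$. Note that $\mathbb E_\varepsilon\operatorname{Im}g\le\pi/2$. By exchangeability, any site can be regarded as the last one added. The symbol $\mathbb E_v$ denotes an average over a fresh copy of $v$.

A superscript $(i)$ denotes removal of site $i$, with $G^{(i)}_{ii}=0$. The identities $G_{jj}-G^{(i)}_{jj}=G_{ij}^2/G_{ii}$ and $\sum_i|G_{ij}|^2=\operatorname{Im}G_{jj}/\eta$ give

$$
\sum_j|G_{jj}-G_{jj}^{(i)}|\le\frac1\eta,\tag{8}
$$

$$
\sum_i|G_{ii}|\,|G_{jj}-G^{(i)}_{jj}|=\frac{\operatorname{Im}G_{jj}}\eta.\tag{9}
$$

Put $t_j=v_j^2\operatorname{Im}G_{jj}$ and $\Delta=\sum_jt_j$. The matrix $\operatorname{Im}G$ is real and positive definite. Averaging over the signs of the $v_j$ therefore gives

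$$
\mathbb E_\pm\operatorname{Im}\Sigma=\Delta,\qquad \mathbb E_\pm(\operatorname{Im}\Sigma)^2\le3\Delta^2.\tag{10}
$$

This remains true when one sign is fixed. Terms containing a factor $t_j/\Delta$ are read as zero when $t_j=0$.

**Lemma 4.** *For each $z$ there is a set of matrices $H_n$, called regular, of probability at least $1-e^{-c\ell^3}$, with the following property. For regular $H_n$ and $R\ge\kappa/4$,*

$$
\mathbb P(|\Sigma|>R\mid H_n)\le C\theta R^{-1/3}.
$$

*The same bound holds for $\mathbb P(|\Sigma-v_j^2G_{jj}|>R\mid H_n,v_j)$ whenever $v_j^2|G_{jj}|\le2R$.*

The proof is in App. A. The next lemma converts widths into intensities by spectral averaging [22].

**Lemma 5.** *For a site added to $H_{N-1}$ and any $t>0$,*

$$
\mathcal P(\psi^2>\eta/t)\le C\sup_{E\in I}\mathbb P(\Gamma<t),\qquad 
\mathcal P\Big(\psi^2<\frac1{2\ell^2Nt}\Big)\le\frac C\ell+C\sup_{E\in I}\mathbb P(\Gamma>t).
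$$

*Proof.* Call the new site $0$. The eigenvalues whose eigenvectors do not vanish there solve $E+\Sigma(E)=\varepsilon$. Their intensities at $0$ are $1/X(E)$, where $X=1+\Sigma'$. Changing variables from $\varepsilon$ to $E$ on each branch gives

$$
\mathbb E_\varepsilon\sum_{E_k\in I}\psi_k(0)^2f\big(\psi_k(0)^2\big)=\frac12\int_I\mathbf 1\{|E+\Sigma(E)|\le1\}\,f\big(1/X(E)\big)\,dE .
$$

This identity holds for any interval and any size. In particular, the mean density of states is at most $1/2$.

At $\eta=\ell^9/N$, Lemma 4 gives $\mathbb E\operatorname{Im}g\ge1/2$ on $I$. Smoothing a bounded density with the Poisson kernel at this scale changes its integral over $I$ by $o(1)$. Thus $\mathbb E\,\#\{E_k\in I\}\ge cN$, and

$$\mathcal P(A)\le C\int_I\mathbb P\big(1/X(E)\in A\big)\,dE.$$

The first claim follows because $X(E)\ge\Gamma(E+i\eta)/\eta$.

For the second, let $\eta_0=1/(N\ell)$ and fix $E'$. With probability at least $1-1/\ell$, no eigenvalue of $H_{N-1}$ is within $\eta_0$ of $E'$. In that case $X(E')\le2\Gamma(E'+i\eta_0)/\eta_0$. Let $P$ be the Poisson kernel of width $\eta-\eta_0$. Since $\Gamma$ is positive and harmonic, Markov's inequality gives

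$$
\int P(E-E')\,\mathbb P\big(\Gamma(E'+i\eta_0)>\ell t\big)\,dE'\le\mathbb P\big(\Gamma(E+i\eta)>t\big)+1/\ell .
$$

Integrate over $E\in I$, using $\int_IP(E-E')\,dE\ge c$ for $E'\in I$. ∎

### 6.2 Few resonances: proof of Theorem 1(a)

The argument is a scale-resolved form of the fractional moment method [23].

If $L\le14\ln\ell$, the claim is trivial, because there are only $N$ components. Otherwise set $L'=L-9\ln\ell$ and $\eta=e^{-L'}$. For any fixed $s$, Eq. (6) gives

$$M:=m([0,L'])\le e^{s/2}\theta+2/s.$$

So $M$ can be made as small as we wish, by choosing first $s$ and then $\theta_0$.

Let $\chi(R)=\min(1,(R/6)^{-1/6})$. For a site added to $H_n$, define

$$
u_n(a)=e^{a/2}\,\mathbb E\big[\min(\Gamma,e^{-a})\,\chi(|\Sigma|)\big]\le e^{-a/2},\qquad a\ge0.
$$

Writing $\min(\Gamma,1)=e^{-b}$, with $b\in[0,L']$, we have

$$
u_n(a)=\mathbb E\big[e^{-b/2}\chi(|\Sigma|)\,e^{-|a-b|/2}\big].\tag{11}
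$$

*Step 1: reduction to one neighbor.* Let $t=e^{-a}$ with $a\le L'$. We have

$$\min(\Gamma,t)\le\eta+\sum_j\frac{t_j}\Delta\min(\operatorname{Im}\Sigma,t).$$

Condition on a regular $H_n$ and on $v_j$. By (10) and Jensen's inequality, the $j$th term has mean at most $\min(t_j,t)$.

The same term is also at most $\min(t_j,t)(1+\operatorname{Im}\Sigma/\Delta)$. If $R_j=v_j^2|G_{jj}|\ge1$, Lemma 4 with $R=R_j/2$ bounds the conditional mean of $\chi(|\Sigma|)^2$ by $CR_j^{-1/3}$. Now apply Cauchy–Schwarz and (10). Together, the two estimates bound the mean of the $j$th term times $\chi(|\Sigma|)$ by $\min(t_j,t)\chi_+(R_j)$, where $\chi_+(R)=\min(1,CR^{-1/6})$.

For $n\le N$ we obtain

$$
u_n(a)\le2\sqrt\eta+e^{a/2}N\,\mathbb EJ,\qquad J=\mathbb E_\varepsilon\big[\min(t,v^2\operatorname{Im}g)\,\chi_+(v^2|g|)\big].\tag{12}
$$

Here $g$ belongs to a site added to $H_{n-1}$, and $v$ is independent of it.

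*Step 2: the average over $\varepsilon$.* Write $|v|=e^{-x}$ and $J=|v|\,e^{-(a+b)/2}\chi(|\Sigma|)\,\hat J$. Put

$$
k_x(a,b)=e^{-|b-a-2x|/12}+e^{-|b-a+2x|/12}+e^{-|b+a-2x|/12}.
$$

We claim that

$$
\hat J\le\begin{cases}2\cdot\mathbf 1\{|a-2x|\le b\le a+2x\}+Ck_x(a,b),&x\ge0,\\ C|v|^{-1/3}k_x(a,b),&x<0.\end{cases}\tag{13}
$$

First suppose that $|\Sigma|\le6$ and $\Gamma\le1$. Let $r_*=|v|\sqrt{\Gamma/t}=e^{-(b-a+2x)/2}$, so that $J=tr_*\hat J$. Then

$$J\le\int_0^\infty\min(t,tr_*^2/\omega^2)\,d\omega=2tr_*.$$

Also $J\le t$ and $J\le\pi v^2/2$. These two bounds give $\hat J\le Ck_x$ for $b<a-2x$ and for $b<2x-a$, respectively.

If $b>a+2x$ or $x<0$, then $r_*\ge\Gamma$, so $r\le\min(9,|\omega|+r_*)$. Inserting $\chi_+\le C(r/v^2)^{1/6}$ into the integral gives

$$J\le C|v|^{-1/3}\,t\min(1,r_*)^{7/6}.$$

Thus $\hat J\le C|v|^{-1/3}\min(r_*^{-1},r_*^{1/6})$. This proves (13) in both cases, since $|v|^{-1/3}r_*^{1/6}=e^{-(b-a-2x)/12}$.

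Now suppose that $|\Sigma|>6$ or $\Gamma>1$, and let $R=\max(|\Sigma|,6)$. Then $R/6\le r\le2R$ and $\operatorname{Im}g\le Ce^{-b}/R$. Bounding a minimum by geometric means with exponents $1/3$ and $2/3$ gives

$$
\min(t,v^2e^{-b}/R)\le|v|\,e^{-(a+b)/2}R^{-1/3}e^{-|b-a+2x|/6}.
$$

Together with $\chi_+\le\min(1,CR^{1/6}|v|^{-1/3})$, this proves (13).

*Step 3: contraction.* For $x\ge0$, the indicator term in (13) is at most

$$\frac12\int_{|a-2x|}^{a+2x}e^{-|a'-b|/2}\,da'+k_x(a,b).$$

For every $x$, we also have $k_x(a,b)\le C\int_0^{L'}k_x(a,a')e^{-|a'-b|/2}da'$. Insert these bounds into (12) for $x\le L'$, and use (11). The range $a'>L'$ contributes at most $M\sqrt\eta$. For $x>L'$, use $J\le\pi v^2/2$, which contributes at most $C\sqrt\eta\,\Lambda(L')\le C\sqrt\eta$. The result is

$$
u_n\le C\sqrt\eta+(\mathcal K_{L'}+\mathcal E)u_{n-1}\quad\text{on }[0,L'].
$$

The operator $\mathcal E$ is a mixture of the kernels $k_x$, with total mass at most $C(M+\theta)$, where $C$ does not depend on $s$. Each $k_x$ has $L^2$ operator norm at most $72$, by Schur's test. We can therefore arrange that $\|\mathcal E\|\le\delta/2$.

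Iterating from $n\approx N/2$ gives $\|u_{N-1}\|_{L^2[0,L']}\le C\sqrt{\eta\ell}$. By (11), $\ln u_{N-1}$ is Lipschitz, so the same bound holds pointwise. At $t=\ell^4\eta$, it yields

$$\mathbb P(\Gamma>t,\ |\Sigma|\le\ell^3)\le C\ell\sqrt{\eta/t}=C/\ell.$$

By Lemma 4, also $\mathbb P(|\Sigma|>\ell^3)\le C/\ell$. Lemma 5 now gives $\mathcal P(\psi^2<1/(2\ell^{15}\Omega))\le C/\ell$.

Among these small components, those with $\psi^2\ge N^{-2}$ contribute $O(1)$ to $S$. The others contribute at most $2\ell/N$. This proves (a). ∎

### 6.3 Many resonances: a growing mode

From now on $\lambda(L)\ge1+\delta$. For $0<\Gamma<\kappa$, define

$$
\mathcal T\varphi(\Gamma)=N\,\mathbb E_v\Big[\int_{\max(\Gamma,v^2/\kappa)}^{\kappa}\varphi(v^2\Gamma/r^2)\,dr\,;\ |v|\le\kappa\Big].
$$

**Lemma 6.** *There are $\tau=ce^{-L}$ and a nonzero finite positive measure $\mu$ on $[\tau,\kappa/e]$ such that*

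$$\varphi(t)=\int\min(t,y)\big(1-\max(t,y)/\kappa\big)_+\,\mu(dy)$$

*satisfies $\mathcal T\varphi\ge(1+\delta/2)\varphi$ on $(0,\kappa)$.*

*Proof.* Put $x_0=\ln(1/\kappa)$ and write $\varphi(\kappa e^{-a})=e^{-a/2}h(a)$. In these variables, $\mathcal T$ acts on $h$ by the half-line kernel

$$\mathcal K'(a,b)=\tfrac12m\big([x_0+|a-b|/2,\ x_0+(a+b)/2]\big).$$

The allowed functions are $h=\mathcal Gf$, where $\mathcal G(a,b)=e^{-|a-b|/2}-e^{-(a+b)/2}\ge0$ and $f$ is a positive measure on $[1,\ln(\kappa/\tau)]$. On odd extensions, both $\mathcal K'$ and $\mathcal G$ are convolutions, so they commute. It therefore suffices to find $f$ with $\mathcal K'f\ge(1+\delta/2)f$.

Such an $f$ exists if $\|\mathcal K'_{L_1}\|\ge1+\delta/2$ for some $L_1\le L+C$. Indeed, take a nonnegative top eigenfunction and translate it to the right by one, using $\mathcal K'(a+1,b+1)\ge\mathcal K'(a,b)$.

Let $\delta'=\delta/(2+4x_0)$, and let $s$ be a large constant. At least one of three cases holds.

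(i) $\Lambda(L)\le\delta'$. The values of $x$ counted by $\mathcal K(a,b)$ but not by $\mathcal K'(a,b)$ satisfy $2x-2x_0<|a-b|\le2x$. Schur's test gives

$$\|\mathcal K'_L\|\ge\|\mathcal K_L\|-2x_0\,m([0,L])\ge1+\delta/2.$$

(ii) $m([0,L+s])\ge\delta'/2$. By (6), applied to the shifted measure,

$$\|\mathcal K'_{L+2s}\|\ge\tfrac s2\big(\delta'/2-e^{x_0+s/2}\theta\big)\ge2.$$

(iii) $\int_{x>L+s}e^{L-x}m(dx)\ge\delta'/2$. Here we take $\mu=\delta_y$ with $y=e^{-L-s}$ and check the inequality directly. For $|v|<y$ and $r\ge\max(\Gamma,y)$, the argument $t=v^2\Gamma/r^2$ is at most $y$, so $\varphi(t)\ge t/2$. Integrating over this range gives

$$
\mathcal T\varphi(\Gamma)\ge\frac{N\,\mathbb E[v^2;|v|<y]}{2y}\,\varphi(\Gamma)\ge\frac{e^s\delta'}4\varphi(\Gamma)\ge2\varphi(\Gamma).\qquad∎
$$

Let $\bar\varphi(t)=\int\min(t,y)\,\mu(dy)$, normalized so that $\sup\bar\varphi=\bar\varphi(\kappa)=1$. Then $\varphi$ is linear on $[0,\tau]$ and $\varphi\le\bar\varphi$. On $[0,\kappa/2]$ we have $\varphi\ge\bar\varphi/2$. Both $\bar\varphi$ and $\bar\varphi-\varphi$ are concave, nondecreasing and zero at the origin, so

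$$
|\varphi(t')-\varphi(t)|\le\bar\varphi(t)\,|t'-t|/t.\tag{14}
$$

### 6.4 Saturation of the growing mode

Set $\eta=\ell^9/N$ and $T=\ell^6/\tau$. We may assume $\eta\le1/T$, since otherwise $\Omega\le C\ell^{15}$ and (b) is trivial. Define

$$[g]_T=\min(\operatorname{Im}g,T),\qquad Q_n=\frac1N\sum_j[G_{jj}]_T .$$

The quantity $Q_n$ measures the part of the density of states that is spread over many sites.

**Proposition 7.** *There is a constant $q>0$ such that $\mathbb P(Q_{N-1}\le q/2)\le1/N$ for every $E\in I$.*

The growing mode may be carried by rare sites, and we do not show that it concentrates. Instead, we weight the ensemble towards small $Q_n$ and use (9) to bound the nonlinear loss by $Q_n$.

*Proof.* For $\operatorname{Im}\zeta\ge0$, put

$$
\Phi(\zeta)=\varphi(\operatorname{Im}\zeta)\min\big(1,(2-|\zeta|/\kappa)_+\big),\qquad 
\tilde\Phi(\zeta)=\bar\varphi\big(\operatorname{Im}\zeta\cdot\min(1,4\kappa/|\zeta|)\big).
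$$

Define

$$
U_n=\sum_j\mathbb E_v\big[\Phi(v^2G_{jj});|v|\le\kappa\big],\qquad W_n=e^{-\ell^2Q_n},\qquad Z_n=\mathbb E[W_nU_n]\le2N .
$$

Define $\tilde U_n$ in the same way from $\tilde\Phi$. By (8), adding or removing any site changes $W_n$ by a factor of at most $e^{\ell^{-7}}=1+o(1)$. Finally, let

$$F_n=\min\Big(1,\ \sum_j\mathbb E_v\min(Tv^2\operatorname{Im}G_{jj},1)\Big).$$

*Step 1: comparison of $\tilde U$ and $U$.* We claim that

$$
\mathbb E[W_n\tilde U_n]\le C\ell Z_n.\tag{15}
$$

By the stability of $W_n$, it suffices to show that $\mathbb E_\varepsilon\tilde\Phi(v^2g)\le C\ell\,\mathbb E_\varepsilon\Phi(v^2g)$ for every $\Sigma$ and $0<|v|\le\kappa$.

Let $r_0=2v^2/\kappa\le1/5$. Where $r\ge r_0$, we have $\tilde\Phi\le2\Phi$. Where $r<r_0$,

$$\tilde\Phi\le\bar\varphi(4\kappa\Gamma/r)\le4(r_0/r)\,\bar\varphi(\kappa\Gamma/r_0).$$

This region contributes at most $C\ell\,r_0\bar\varphi(\kappa\Gamma/r_0)$. If it is nonempty, then $\Gamma<r_0$ and the range of $\omega$ contains one of the intervals $\pm[r_0,2r_0]$. On that interval $\Phi\ge\bar\varphi(\kappa\Gamma/r_0)/36$. This proves (15).

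*Step 2: growth.* Add a site to $H_n$, with $N\le n+1\le2N$. If $|\Sigma|\le3\kappa$, the range of $\omega$ contains $[-\kappa,\kappa]$. Since $|d\omega|\ge|dr|$, exchangeability and Lemma 6 give

$$
Z_{n+1}\ge(1+\delta/2-o(1))\,\mathbb E\big[W_n\,\varphi(\Gamma);\,|\Sigma|\le3\kappa\big].\tag{16}
$$

Condition on a regular $H_n$, and use $\varphi(\Gamma)\ge\sum_j(t_j/\Delta)\varphi(\Gamma)$. Fix $j$ and $v_j\ne0$ with $v_j^2|G_{jj}|\le2\kappa$; the other terms are nonnegative and can be dropped. Let $\Delta_j$ and $\Sigma_j$ be the values of $\Delta$ and $\Sigma$ with $v_j$ set to zero. Consider the event

$$
\mathcal A_j=\big\{\Delta_j\le1/T,\ \operatorname{Im}\Sigma_j\le1/T,\ |\Sigma-v_j^2G_{jj}|\le\kappa\big\}.
$$

It implies $|\Sigma|\le3\kappa$. By Markov's and Jensen's inequalities, each of its first two conditions fails with probability at most $\mathbb E\min(T\Delta_j,1)\le F_n$. With Lemma 4, we get $\mathbb P(\mathcal A_j^c)\le C(F_n+\theta)$. There are two cases.

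- Suppose $t_j\ge\ell^{-2}\tau$. On $\mathcal A_j$, the triangle inequality gives $|\sqrt{\operatorname{Im}\Sigma}-\sqrt{t_j}|\le T^{-1/2}\le\ell^{-2}\sqrt{t_j}$. Both $\Gamma$ and $\Delta$ then equal $t_j(1+O(\ell^{-2}))$. By (14), $(t_j/\Delta)\varphi(\Gamma)\ge\varphi(t_j)-C\ell^{-2}\bar\varphi(t_j)$.
- Suppose $t_j<\ell^{-2}\tau$. On $\mathcal A_j$ we have $\Gamma\le\tau$, so linearity gives $(t_j/\Delta)\varphi(\Gamma)\ge\varphi(t_j)\operatorname{Im}\Sigma/\Delta$. By (10), the mean of $\mathbf 1_{\mathcal A_j}\operatorname{Im}\Sigma/\Delta$ is at least $1-\sqrt{3\mathbb P(\mathcal A_j^c)}$.

Summing over $j$ yields

$$
\mathbb E\big[\varphi(\Gamma);|\Sigma|\le3\kappa\mid H_n\big]\ge\big(1-C\sqrt{F_n+\theta}\big)U_n-C\ell^{-2}\tilde U_n .
$$

For small $\theta$, we have $C\sqrt{F_n+\theta}\le\delta/20+C'F_n$. With (15) and (16), this gives

$$
Z_{n+1}\ge(1+\delta/3)Z_n-C\,\mathbb E[W_nU_nF_n]-e^{-c\ell^3}.\tag{17}
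$$

*Step 3: the loss term.* If $|\Sigma|\le\kappa$, integration over $|\omega|\le\Gamma$ gives $\mathbb E_\varepsilon[g]_T\ge\frac12\min(1,T\Gamma)$. By (10) and the Paley–Zygmund inequality, $\operatorname{Im}\Sigma\ge\Delta/2$ for at least $1/12$ of the sign choices. By independence of the $t_j$, $\mathbb E[1-e^{-T\Delta}\mid H_n]\ge1-e^{-F_n/2}$. Hence, for regular $H_n$,

$$
\mathbb E\big[\,[g]_T\mid H_n\big]\ge cF_n-C\theta.\tag{18}
$$

Next, for $\operatorname{Im}\zeta>0$ and $\operatorname{Im}\zeta'\ge0$,

$$
\Phi(\zeta')\le\Phi(\zeta)+5\tilde\Phi(\zeta)\,|\zeta'-\zeta|/\operatorname{Im}\zeta .
$$

For $|\zeta|\le4\kappa$, this follows from (14). For $|\zeta|>4\kappa$, the left side vanishes unless $|\zeta'-\zeta|\ge|\zeta|/2$, and concavity gives $\tilde\Phi(\zeta)\ge\operatorname{Im}\zeta/|\zeta|$.

Apply this inequality with $\zeta=v^2G_{jj}$ and $\zeta'=v^2G_{jj}^{(i)}$. Since $[G_{ii}]_T\le|G_{ii}|$, Eq. (9) gives the deterministic bound

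$$
\frac1N\sum_i[G_{ii}]_T\,U^{(i)}\le QU+\frac{5\tilde U}{N\eta}.\tag{19}
$$

Use (19) at size $n+1$, multiply by $W_{n+1}$, and take expectations. By exchangeability and (15),

$$
\mathbb E\big[W_nU_n[g]_T\big]\le2\,\mathbb E[W_{n+1}U_{n+1}Q_{n+1}]+C\ell^{-8}Z_{n+1}.
$$

Split the expectation on the right according to whether $Q_{n+1}\le q$. It is at most $qZ_{n+1}+4N^2e^{-q\ell^2}$. With (18), we conclude that

$$
\mathbb E[W_nU_nF_n]\le C\theta Z_n+C(q+\ell^{-8})Z_{n+1}+CN^2e^{-q\ell^2}.\tag{20}
$$

*Step 4: conclusion.* Choose $q$ and $\theta_0$ small. Then (17) and (20) give

$$Z_{n+1}\ge(1+\delta/4)Z_n-CN^2e^{-q\ell^2},\qquad N\le n<2N.$$

Since $Z_{2N}\le2N$, iteration forces $Z_N\le CN^2e^{-q\ell^2}$.

For regular $H_{N-1}$, we have $|\Sigma|\le\kappa/4$ with conditional probability at least $1/2$. On that event $\varphi(\Gamma)\ge\eta/2$. So (16) gives

$$Z_N\ge\tfrac\eta4\,e^{-q\ell^2/2}\,\mathbb P(Q_{N-1}\le q/2,\ H_{N-1}\text{ regular}).$$

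Comparing the two bounds on $Z_N$ proves the proposition. ∎

### 6.5 From part of the weight to most of it: proof of Theorem 1(b)

We work with $H_{N-1}$. Set $T'=\ell^6T$, and define

$$
\nu(v)=\min(1,\ell^3|v|,T'v^2),\qquad \mathcal N=N\,\mathbb E\nu(v),\qquad F'=\sum_j\mathbb E_v\min(T'v^2\operatorname{Im}G_{jj},1).
$$

*Step 1: $\mathcal N$ is large.* By (6),

$$1\le\lambda(L)\le\int(1+2x\mathbf 1_{x\le L})\min(1,e^{L-x})\,m(dx).$$

The range $x>\xi$ contributes at least $1/2$ to this integral. At $|v|=e^{-x}$, we have $\nu/|v|\ge\min(e^x,\ell^3)\min(1,e^{L-x})$. Since $1+2x\le3e^{x/2}$ and $L\le\ell$, it follows that

$$
\mathcal N\ge\tfrac16\min(e^{\xi/2},\ell^2).\tag{21}
$$

*Step 2: $F'\ge c\mathcal N$ with high probability.* Let $\phi_v(g)=\min(1,T'v^2\operatorname{Im}g,\nu|g|)$. We claim that, for every $\Sigma$,

$$
\mathbb E_\varepsilon\phi_v(g)\ge\frac\nu{16}\,\mathbb E_\varepsilon[g]_T.\tag{22}
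$$

Let $d\ge\Gamma$ be the minimum of $r$ over $\varepsilon\in[-1,1]$, attained at $\omega=\omega_0$. Then

$$\max(d,|\omega-\omega_0|)\le r\le d+|\omega-\omega_0|.$$

The left inequality gives $\mathbb E_\varepsilon[g]_T\le2\sigma$, where $\sigma=\min(\Gamma/d,\Gamma/d^2,\sqrt{T\Gamma})\le1$. Put $r_1=\max(d,\nu\sigma)$. The right inequality shows that $r\le2r_1$ with probability at least $\frac12\min(1,r_1)$. Hence

$$
\mathbb E_\varepsilon\phi_v\ge\tfrac18\min(1,r_1)\min\big(1,\ T'v^2\Gamma/r_1^2,\ \nu/r_1\big)\ge\nu\sigma/8 .
$$

The last inequality is checked separately for $d\le1$ and $d>1$, using $T'v^2\ge\nu$ and $T'v^2\Gamma\ge\nu^2\sigma^2$. This proves (22).

The function $\Xi(g)=[g]_T-(16N/\mathcal N)\,\mathbb E_v\phi_v(g)$ therefore satisfies

$$\mathbb E_\varepsilon\Xi(g)\le0,\qquad |\Xi(g)|\le17|g|,\qquad \frac1N\sum_i\Xi(G_{ii})\ge Q_{N-1}-\frac{16F'}{\mathcal N}.$$

Let $A=q\mathcal N/128$ and $\Theta(y)=\min(1,(2-y/A)_+)$. Then $|\Theta(y')-\Theta(y)|\le4|y'-y|/y$. By concavity and (9),

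$$\sum_i|G_{ii}|\,|F'^{(i)}-F'|\le F'/\eta.$$

Since $F'^{(i)}$ does not depend on the energy of site $i$, we have $\mathbb E[\Theta(F'^{(i)})\,\Xi(G_{ii})]\le0$. Combining these facts,

$$
\mathbb E\big[\Theta(F')\,(Q_{N-1}-16F'/\mathcal N)\big]\le\frac{68}{N\eta}.
$$

Where $\Theta(F')\ne0$, we have $16F'/\mathcal N\le q/4$. Proposition 7 now gives $\mathbb P(F'\le A)\le C\ell^{-9}$.

*Step 3: the neighbors rarely cancel.* We use the characteristic function method for small-ball bounds [24]. Add a site to $H_{N-1}$. Given $H_{N-1}$, the sum $\Delta'=\sum_j\min(T't_j,1)$ has mean $F'$ and variance at most $F'$. Thus $\Delta'\ge F'/2$, except with probability at most $4/F'$.

Let $(Y_j)$ be a centered Gaussian vector with covariance $T'\operatorname{Im}G$. Then

$$\mathbb E_\pm e^{-T'\operatorname{Im}\Sigma/2}=\mathbb E_Y\prod_j\cos(v_jY_j).$$

Apply Hölder's inequality with exponents $p_j=\Delta'/\min(T't_j,1)$, omitting the indices with $t_j=0$. The variable $v_jY_j$ has variance $T't_j$, so its density modulo $\pi$ is at most $C\min(T't_j,1)^{-1/2}$. Also $\int_0^\pi|\cos y|^{p_j}dy\le Cp_j^{-1/2}$. Hence $\mathbb E|\cos(v_jY_j)|^{p_j}\le C/\sqrt{\Delta'}$ for each $j$, and the product has mean at most $C/\sqrt{\Delta'}$.

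By Markov's inequality, Step 2 and (21),

$$
\mathbb P(\Gamma<1/T')\le C\ell^{-9}+C\mathcal N^{-1/2}\le C(e^{-\xi/4}+1/\ell).
$$

Since $\eta T'\le\ell^{22}/\Omega$, Lemma 5 gives the first claim of (b). The entropy bound follows because $-\ln\psi^2\ge0$ and $\ln\Omega\le\ell$. ∎

## 7 Conclusion

For disorder-dominated RP matrices with box disorder and symmetric hopping, the bulk eigenstate volume is determined by the bare hopping law through $\lambda(L)=1$, with the accuracy stated in Theorem 1. Direct and indirect resonances give the exponents away from the Anderson transition. Near it, chains of resonances can dominate. They delocalize the tricritical log-normal model and produce its $(\ln N)^{1/4}$ entropy deficit.

The theorem does not cover hopping that broadens the band, the band edges, or asymmetric laws such as the unsigned Bernoulli model. Its $O(\ln\ln N)$ error does not resolve the entropy inside the localized phase. The constants are not optimized, so it gives no numerical guarantee at sizes accessible to exact diagonalization.

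## References

1. P. W. Anderson, Phys. Rev. **109**, 1492 (1958).
2. A. Kutlin, C. Vanoni, *Investigating finite-size effects in random matrices by counting resonances*, arXiv:2402.10271.
3. C. Vanoni, D. M. Long, A. Chandran, *Resonance proliferation across localization transitions*, arXiv:2605.05445.
4. V. E. Kravtsov, I. M. Khaymovich, B. L. Altshuler, L. B. Ioffe, arXiv:2002.02979.
5. I. M. Khaymovich, V. E. Kravtsov, B. L. Altshuler, L. B. Ioffe, arXiv:2006.04827.
6. A. Kutlin, I. M. Khaymovich, *Anatomy of the eigenstates distribution: a quest for a genuine multifractality*, arXiv:2309.06468.
7. P. von Soosten, S. Warzel, Lett. Math. Phys. **109**, 905 (2019).
8. L. Benigni, Ann. Inst. H. Poincaré Probab. Stat. **56**, 2822 (2020).
9. G. Cipolloni, L. Erdős, J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.
10. Y. V. Fyodorov, M. Shcherbina, T. Shcherbina, *Eigenvector occupation statistics and extremes in the Rosenzweig-Porter model*, arXiv:2611.12858.
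11. C. Bordenave, A. Guionnet, *Delocalization at small energy for heavy-tailed random matrices*, arXiv:1603.08845.
12. A. Aggarwal, P. Lopatto, H.-T. Yau, *GOE statistics for Lévy matrices*, arXiv:1806.07363.
13. A. Aggarwal, C. Bordenave, P. Lopatto, *Mobility edge for Lévy matrices*, arXiv:2210.09458.
14. M. Aizenman, S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, arXiv:1104.0969.
15. V. Bapst, *The large connectivity limit of the Anderson model on tree graphs*, arXiv:1303.4908.
16. R. Abou-Chacra, P. W. Anderson, D. J. Thouless, J. Phys. C **6**, 1734 (1973).
17. A. D. Mirlin, Y. V. Fyodorov, Nucl. Phys. B **366**, 507 (1991).
18. K. S. Tikhonov, A. D. Mirlin, Phys. Rev. B **99**, 214202 (2019).
19. I. M. Khaymovich, V. E. Kravtsov, *Dynamical phases in a "multifractal" Rosenzweig-Porter model*, arXiv:2106.01965.
20. V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, M. Amini, New J. Phys. **17**, 122002 (2015).
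21. G. Biroli, M. Tarzia, *The Lévy-Rosenzweig-Porter random matrix ensemble*, arXiv:2012.12841.
22. B. Simon, T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).
23. M. Aizenman, S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
24. C.-G. Esseen, Z. Wahrsch. Verw. Gebiete **9**, 290 (1968).
25. S. Chatterjee, Probab. Theory Relat. Fields **138**, 305 (2007).

## A Tails of the self-energy: proof of Lemma 4

Let $\varrho(t)=\min(t,t^{1/3})$, a concave and subadditive function. Put

$$
V=\sum_jy(G_{jj}),\qquad y(g)=\theta^{-1}\mathbb E_v\varrho(v^2|g|)+N^{-1}\operatorname{Im}g .
$$

Call $H_n$ regular if $V\le61$.

*Probability of regularity.* Direct integration gives $\int_0^1\varrho(v^2/\omega)\,d\omega\le2\vartheta(|v|)$. Hence $\mathbb E_\varepsilon y(g)\le4/N$ for every $\Sigma$. By (8), subadditivity and Jensen's inequality,

$$
|V-V^{(i)}|\le\frac n\theta\,\mathbb E\varrho\Big(\frac{v^2}{n\eta}\Big)+\frac1{N\eta}\le C\ell^{-3}=:\iota .
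$$

We now use a differential inequality for the moment generating function, as in [25]. For $0\le t\le1/\iota$,

$$
\frac d{dt}\mathbb Ee^{tV}=n\,\mathbb E\big[y(G_{11})e^{tV}\big]\le8e^{t\iota}\,\mathbb Ee^{tV^{(1)}}\le8e^2\,\mathbb Ee^{tV}.
$$

Since $8e^2<60$, Markov's inequality at $t=1/\iota$ gives $\mathbb P(V>61)\le e^{-1/\iota}$.

*The tail bounds.* Fix a regular $H_n$ and $v_j$ with $v_j^2|G_{jj}|\le2R$. Write

$$
\Sigma-v_j^2G_{jj}=\sum_{k\ne j}v_k^2G_{kk}+\sum_{\substack{k,l\ne j\\k\ne l}}v_kv_lG_{kl}+2v_j\sum_{k\ne j}v_kG_{jk}.
$$

By subadditivity and Markov's inequality, the first sum exceeds $R/3$ in modulus with probability at most $61\theta/\varrho(R/3)\le C\theta R^{-1/3}$.

For the other two sums, truncate the $v_k$, $k\ne j$, at $u=\max(1,R)^{1/2}$. The probability that this changes any of them is at most $2\theta u^{-2/3}$. The truncated variables are centered, with variance at most $\theta u^{4/3}/N$. By $\sum_k|G_{kl}|^2=\operatorname{Im}G_{ll}/\eta$ and regularity, the two sums then have second moments at most

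$$\frac{C\theta^2u^{8/3}}{N\eta}\qquad\text{and}\qquad\frac{CR\,\theta u^{4/3}}{N\eta}.$$

Chebyshev's inequality bounds both tail probabilities by $C\theta R^{-1/3}$. The bound on $|\Sigma|$ follows from the same computation with no distinguished index. ∎
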